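\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\btau}{\boldsymbol{\tau}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Kernel-based learning with uniform guarantees\\ under arbitrary multi-agent data exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a network of $M$ agents that learn a Lipschitz map from $\R^p$ to $\R^d$ by pooling kernel sums of noisy, adaptively collected measurements. We prove one error bound that holds simultaneously for all agents, times, points of a bounded domain, bandwidths $h$ and rules of data exchange. Its stochastic part is of order
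\[
\sqrt{\bigl(d+\log(1/\delta)+\log\log\kappa+p\log(1/h)+M\bigr)/\kappa},
\]
where $\kappa$ is the local sample size and $\delta$ the failure probability. The term $M$ disappears when the pooled samples are selected predictably. No estimator can avoid any of the five terms, and the constant in front of each can be brought arbitrarily close to the best possible one for the kernel estimator. For concave kernels, bounds of this kind exist if and only if the kernel is Dini continuous.
\end{abstract}

\section{Introduction}

Teams of robots, sensor networks and other multi-agent systems often have to model a phenomenon that none of their members can see in full. The agents therefore share summaries of their measurements. When the model drives decisions, it must come with an error bound, and the decisions then feed back into the data. An agent measures where the model is uncertain, evaluates the model where it looks promising, and transmits when something notable has happened. A useful guarantee should survive all of these choices.

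Kowalczyk, Wachel and Rojas \cite{KWR}, extending \cite{WKR}, proposed a simple method for this task, in which agents exchange numerators and denominators of Nadaraya--Watson estimates. Their Theorem~1 concerns one agent, one time, one point $x$ and one bandwidth $h$. If the pooled kernel mass $\kappa$ exceeds $1$, it states that with probability $1-\delta$
\begin{equation}\label{eq:old}
\norm{\hat m(x)-m(x)}\le Lh+\sigma\sqrt{\frac{2d\log(1+\kappa)+4\log(1/\delta)}{\kappa}},
\end{equation}
where $L$ is the Lipschitz constant of $m$ and $\sigma$ is the noise level. The proof treats the times at which the messages were computed as fixed.

Several stronger statements are available. Baumann \textit{et al.}\ \cite{Bau} make \eqref{eq:old} uniform over time and over a finite domain, for a single data stream. At a fixed point, confidence sequences \cite{How,Whi,Chu} reduce $d\log\kappa$ to order $d+\log\log\kappa$, and Delattre and Ga\"iffas \cite{DG} select the bandwidth from the data. Uniformity over a continuum is classical for independent samples \cite{EM}. For kernel ridge regression with deterministic inputs, it was recently obtained from grids that are refined with time \cite{Teu}. In our problem such grids leave a term $p\log t$, even where few samples have been collected. For $M$ streams, the deviation inequalities of \cite{MCP,KK} pay one iterated logarithm per stream.

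We keep the estimator of \cite{KWR} and strengthen its guarantee as follows:
\begin{itemize}
\item The bound holds at all points and bandwidths at once, for adaptive inputs, and depends on time only through $\kappa$. To leading order, the whole domain costs as much as a grid of mesh $h$.
\item The bound holds under every rule of data exchange, including rules that look at the measurements. The price is $M+\log\log\kappa$ rather than $M\log\log\kappa$. With bounded delays, $M$ moves to a lower-order term.
\item Each of the five terms is necessary for every estimator. Taken one at a time, four of our constants are optimal among all estimators. That of $M$ is optimal for the kernel estimator. In particular, \eqref{eq:old} can fail under event-triggered transmission.
\item Concave kernels obey a dichotomy. Either the kernel is Dini continuous and our bound holds, or the error at a data-dependent point can stay constant while $\kappa\to\infty$.
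\end{itemize}
The main tool is a representation of every kernel window as a \emph{convex} combination of functions from a countable family. It allows chaining without loss in the leading constant.

Section~2 sets out the model. Sections~3 and~4 give the local and the network guarantees. Section~5 contains the lower bounds and a numerical comparison, and Section~6 concludes. The technical proofs are in the Appendix.

\section{Problem formulation}

Throughout, $\norm{\cdot}$ is the Euclidean norm, $\log$ is the natural logarithm, and $\bar\kappa:=\max\{\kappa,1\}$.

\subsection{Network setup}
The agents are the nodes $\mathcal M=\{1,\dots,M\}$ of a graph, and messages travel along its edges. Our guarantees use no property of the graph. It may change with time, and messages may be delayed or lost.

\subsection{Phenomenon and observations}
In round $t\in\mathbb N$, agent $k$ records an input $\xi_{k,t}\in\D\subset\R^p$ and the output
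\[
y_{k,t}=m(\xi_{k,t})+\eta_{k,t}\in\R^d .
\]
We list all observations in one sequence, indexed by $q=(t-1)M+k$, and let $(\F_q)_{q\ge0}$ be a filtration.

\medskip
\textit{Assumption} 1. For a known $L\ge0$, $\norm{m(\xi)-m(\xi')}\le L\norm{\xi-\xi'}$ on $\D$.

\textit{Assumption} 2. Each input $\xi_q$ is $\F_{q-1}$-measurable.

\textit{Assumption} 3. Each $\eta_q$ is $\F_q$-measurable and, for a known $\sigma>0$ and every $\F_{q-1}$-measurable $\gamma\in\R^d$,
\[
\E\{\exp(\gamma^\top\eta_q)\mid\F_{q-1}\}\le\exp(\sigma^2\norm{\gamma}^2/2).
\]

If $\F_q$ is generated by $\eta_{1:q}$ and $\xi_{1:q+1}$, Assumption~2 holds automatically, and we recover the conditions that \cite{KWR} applies to the merged data. In particular, an input may depend on all earlier measurements in the network.

\section{Local modelling at arbitrary queries}

A \emph{query} is a pair $\theta=(x,h)$ of a point $x\in\D$ and a bandwidth $h>0$. Its window is $g_\theta(\xi):=K(\norm{x-\xi}/h)$. The local estimate of agent $k$ is
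\[
\hat\mu_{k,t}(\theta):=\frac{\psi_{k,t}(\theta)}{\kappa_{k,t}(\theta)},\qquad
\psi_{k,t}(\theta):=\sum_{n=1}^t g_\theta(\xi_{k,n})y_{k,n},\qquad
\kappa_{k,t}(\theta):=\sum_{n=1}^t g_\theta(\xi_{k,n}).
\]

\textit{Assumption} 4. The kernel $K\colon[0,\infty)\to[0,1]$ is Borel and vanishes on $(1,\infty)$.

\medskip
We measure the regularity of $K$ by its modulus of continuity and its Dini integral,
\[
\omega(u):=\sup_{|v-v'|\le u}|K(v)-K(v')|,\qquad J:=\int_0^1\frac{\omega(u)}{u}\,du .
\]
Every H\"older continuous kernel has $J<\infty$. For example, $J=1$ for $K(v)=(1-v)_+$ and $J=3/2$ for $K(v)=(1-v^2)_+$. The last assumption specifies the set $\Theta$ of allowed queries and the cost $\Gamma$ of uniformity over it.

\medskip
\textit{Assumption} 5. One of the following holds.
\begin{itemize}
\item[(F)] $\Theta$ is a fixed finite set, and $\Gamma(\theta):=\log|\Theta|$.
\item[(C)] $\D$ lies in a cube of diameter $R$, $\Theta=\D\times(0,R]$, $J<\infty$, and
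\[
\Gamma(\theta):=p\log\frac{8R}{h}+(p+1)J+2\log\Bigl(4+2\log_2\frac Rh\Bigr).
\]
\end{itemize}
The setting of \eqref{eq:old} is case (F) with one query, so that $\Gamma=0$. Fix a tuning parameter $a>0$, write $\Lambda:=4+\log_2\bar\kappa$, and put
\begin{equation}\label{eq:Q}
U:=\log\frac1\delta+\Gamma(\theta)+\log(\Lambda\log^2\Lambda),\qquad
Q(\kappa,\theta,\delta):=(1+a)d+2\Bigl(1+\frac1a\Bigr)U .
\end{equation}

\begin{lemma}\label{L:local}
Suppose that Assumptions 1--5 hold, and fix $k\in\mathcal M$ and $0<\delta<1$. With probability at least $1-\delta$, for all $t\in\mathbb N$ and $\theta=(x,h)\in\Theta$ with $\kappa=\kappa_{k,t}(\theta)>0$,
\[
\norm{\hat\mu_{k,t}(\theta)-m(x)}\le Lh+\frac\sigma\kappa\sqrt{\bar\kappa\,Q(\kappa,\theta,\delta)} .
\]
\end{lemma}
\begin{proof}
The proof is given in the Appendix.
\end{proof}

For $a=1$ we have $Q=2d+4U$. At a single query, the term $2d\log(1+\kappa)$ of \eqref{eq:old} thus becomes $2d+(4+o(1))\log\log\kappa$. This order is already known from \cite{How,Whi,Chu}. The new part of Lemma~\ref{L:local} is case (C), where $x$ and $h$ may be chosen after the data have been seen.

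\section{Distributed modelling -- arbitrary data exchange}

We use the exchange procedure of \cite[Algorithm~1]{KWR}, with the bandwidth included in the message. In any round, agent $k$ may compute and broadcast a tuple $(\psi_{k,t}(\theta),\kappa_{k,t}(\theta),\theta)$, or relay a stored one. It keeps the latest available tuple for each origin and query. When to send, and what, is left to the user.

Consider the tuples that some agent holds for $\theta$ at some time. Let $t_i$ be the round in which the tuple of origin $i$ was computed, with $t_i=0$ if there is none. We call $\bt=(t_1,\dots,t_M)\in\mathbb N_0^M$ a \emph{cut}. The agent's estimate is
\begin{equation}\label{eq:est}
\hat m_{\bt}(\theta):=\frac{\sum_{i=1}^M\psi_{i,t_i}(\theta)}{\kappa_{\bt}(\theta)},\qquad
\kappa_{\bt}(\theta):=\sum_{i=1}^M\kappa_{i,t_i}(\theta).
\end{equation}
The graph and the sending rules affect \eqref{eq:est} only through the cut. A bound valid for all cuts therefore covers all agents, times and rules.

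A random vector $\btau\in(\mathbb N_0\cup\{\infty\})^M$ is \emph{predictable} if $\{\tau_i\ge n\}\in\F_{q-1}$ whenever $q=(n-1)M+i$. In words, the inclusion of a sample is decided before its noise is drawn. We write $\btau\wedge t$ for the cut with entries $\min\{\tau_i,t\}$. Fix a second tuning parameter $b>0$ and put
\begin{equation}\label{eq:Qstar}
Q^*(\kappa,\theta,\delta):=\Bigl(1+\frac1b\Bigr)Q(\kappa,\theta,\delta)+\Bigl(1+\frac1a\Bigr)(2+b)M .
\end{equation}
For $a=b=1$ this reads $Q^*=4d+8U+6M$.

\begin{theorem}\label{T:main}
Suppose that Assumptions 1--5 hold, let $0<\delta<1$, and write $\kappa=\kappa_{\bt}(\theta)$.

\textnormal{(a)} Let $\btau$ be predictable. With probability at least $1-\delta$, for all cuts $\bt=\btau\wedge t$, $t\in\mathbb N$, and all $\theta=(x,h)\in\Theta$ with $\kappa>0$,
\[
\norm{\hat m_{\bt}(\theta)-m(x)}\le Lh+\frac\sigma\kappa\sqrt{\bar\kappa\,Q(\kappa,\theta,\delta)} .
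\]

\textnormal{(b)} With probability at least $1-\delta$, for all cuts $\bt\in\mathbb N_0^M$ and all $\theta=(x,h)\in\Theta$ with $\kappa>0$,
\[
\norm{\hat m_{\bt}(\theta)-m(x)}\le Lh+\frac\sigma\kappa\sqrt{\bar\kappa\,Q^*(\kappa,\theta,\delta)} .
\]
\end{theorem}

\begin{proof}
Let $S_{\bt}(\theta):=\sum_{i}\sum_{n\le t_i}g_\theta(\xi_{i,n})\eta_{i,n}$. Then
\[
\hat m_{\bt}(\theta)-m(x)=\sum_{i}\sum_{n\le t_i}\frac{g_\theta(\xi_{i,n})}{\kappa}\bigl(m(\xi_{i,n})-m(x)\bigr)+\frac{S_{\bt}(\theta)}{\kappa}.
\]
The weights in the double sum are non-negative, add up to one, and vanish when $\norm{\xi_{i,n}-x}>h$. Hence, as in \cite{KWR},
\begin{equation}\label{eq:split}
\norm{\hat m_{\bt}(\theta)-m(x)}\le Lh+\norm{S_{\bt}(\theta)}/\kappa .
\end{equation}
Both claims now follow from Lemma~\ref{L:noise} in the Appendix.
\end{proof}

A cut that is independent of $(\F_q)$ can be added to $\F_0$ and is then predictable. Part (a) therefore covers the randomly set sending flags used in the experiments of \cite{KWR}. It also covers the centralised estimator, for which all $\tau_i=\infty$.

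In case (C), an agent may use whichever available bandwidth gives the smallest bound. For instance, let a cut contain $N\ge M$ samples, and suppose that $\kappa\ge cNh^p$ throughout $\D$ for some $h$ of order $((M+\log N)/N)^{1/(p+2)}$. For fixed $d$, $p$ and $\delta$, part (b) then bounds the uniform error by a multiple of $h$. If $M=O(\log N)$, this is the optimal rate for centralised independent data \cite{Sto}.

When the tuples are recent, arbitrary exchange costs even less.

\begin{corollary}\label{C:delay}
Under Assumptions 1--5, with probability at least $1-2\delta$, for all cuts $\bt$ and all $\theta\in\Theta$ with $\kappa=\kappa_{\bt}(\theta)>0$,
\[
\norm{\hat m_{\bt}(\theta)-m(x)}\le Lh+\frac\sigma\kappa\sqrt{\bar\kappa\,Q(\kappa,\theta,\delta)}
+\frac\sigma\kappa\sqrt{B\,Q^*\bigl(B,\theta,\delta/(n+2)^2\bigr)},
\]
where $n=\min_i t_i$ and $B=\sum_i(t_i-n)$.
\end{corollary}
\begin{proof}
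Write $S_{\bt}=S_{(n,\dots,n)}+S'$. Bound the first sum by Lemma~\ref{L:noise}(a) with all $\tau_i=\infty$. For each fixed $n\ge0$, apply Lemma~\ref{L:noise}(b) to the rounds after $n$, with failure probability $\delta/(n+2)^2$. These probabilities add up to less than $\delta$. The two sums have kernel masses at most $\kappa$ and $B$, and $S'=0$ if $B=0$. Since $Q$ and $Q^*$ are non-decreasing in the mass, \eqref{eq:split} gives the claim.
\end{proof}

If no tuple is more than $\Delta$ rounds old at time $t$, then $B\le M\Delta$. With the other parameters fixed, the last term is $O(\sqrt{\log t}/\kappa)$. All agents then attain the centralised bound, including its leading constant, once $\kappa\gg\log t$.

\section{Lower bounds and numerical illustration}

We first show that no term of Theorem~\ref{T:main}(b) can be removed, even by an estimator with access to the raw samples behind the tuples.

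\begin{theorem}\label{T:lower}
Let $\D$ be a cube of diameter $R$, let $\sigma=1$, and let $K$ satisfy Assumption~4 with $K(0)=1$. Suppose that $c_0,\dots,c_5\ge0$ have the following property. For all $d,M,L,\delta$ there are estimates $\tilde m_{\bt}(\theta)$, each a function of $\{(\xi_{i,n},y_{i,n}):n\le t_i\}$, such that whenever Assumptions 1--3 hold, with probability at least $1-\delta$,
\[
\norm{\tilde m_{\bt}(\theta)-m(x)}\le Lh+\sqrt{\frac{c_0+c_1d+c_2\log\frac1\delta+c_3\log\log(e\kappa)+c_4\,p\log\frac Rh+c_5M}{\kappa}}
\]
for all cuts $\bt$ and all $\theta\in\D\times(0,R]$ with $\kappa=\kappa_{\bt}(\theta)\ge1$. Then
\[
c_1\ge1,\qquad c_2,c_3,c_4\ge2,\qquad c_5\ge1 .
\]
If $\tilde m$ is the estimator \eqref{eq:est}, then $c_5\ge2$.
\end{theorem}

The proof is in the Appendix. By \eqref{eq:Q} and \eqref{eq:Qstar}, in case (C) Theorem~\ref{T:main}(b) has this form with
\[
c_1=(1+a)(1+1/b),\qquad c_5=(1+1/a)(2+b),
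\]
any $c_2,c_3,c_4>2(1+1/a)(1+1/b)$, and a suitable $c_0$. Each of the values $1,2,2,2,2$ is thus approached by some choice of $a$ and $b$, although no single choice approaches all five.

The bound $c_5\ge2$ comes from a causal rule: every agent transmits when its numerator sets a new record. Under this rule, at a fixed point and time, \eqref{eq:old} is violated with probability tending to one as $M\to\infty$. Theorem~1 of \cite{KWR} therefore needs a restriction on the sending flags, such as independence from the data.

We next show that the condition on the kernel in case (C) cannot be dropped.

\begin{theorem}\label{T:kernel}
Let $K$ satisfy Assumption~4 and put $\varphi(u):=\inf_{0\le v\le1-u}K(v)$. Take $M=p=d=h=1$ and $\D=[0,2]$.

\textnormal{(a)} Suppose that $\int_0^1\varphi(u)u^{-1}du=\infty$. Then there are data satisfying Assumptions 1--3 with $m=0$ and $L=0$, and points $x_t$ determined by $\eta_{1:t-1}$, such that almost surely
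\[
\kappa_{1,t}(x_t,1)\to\infty\qquad\text{and}\qquad\hat\mu_{1,t}(x_t,1)=\sigma\ \text{ for all large }t .
\]

\textnormal{(b)} Let $K$ be non-increasing and concave on $[0,1]$, and fix $0<\delta<1$. Then $J<\infty$ if and only if there is a function $\varepsilon(\kappa)$, tending to $0$ as $\kappa\to\infty$, with the following property: whenever Assumptions 1--3 hold, with probability at least $1-\delta$ the error is at most $L+\sigma\varepsilon(\kappa)$ for all $x$ and $t$ with $\kappa=\kappa_{1,t}(x,1)>0$.
\end{theorem}

The proof is again in the Appendix. As an example, the continuous concave kernel $K(v)=\{1-(1+\gamma)^{-1}\log(1-v)\}^{-\gamma}$, $\gamma>0$, admits a uniform guarantee exactly when $\gamma>1$. Part (a) applies to every kernel bounded away from zero on $[0,1]$, which is the class used in \cite{Bau}. The finite domain assumed there is thus essential. For the same kernels, part (a) shows that the clause of \cite[Lemma~1]{KWR} allowing a data-dependent $x$ does not hold.

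Finally, Table~\ref{tab} evaluates the bounds for the parameters of the experiment in \cite{KWR}: $\D=[-2,2]^2$, $d=1$, $M=25$, $h=0.15$ and $\delta=0.001$. The stochastic radius for all points and bandwidths is about $12\%$ larger than the earlier radius for the grid alone. Protection against arbitrary exchange is more expensive.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\hline
Queries & \cite{KWR,Bau} & Theorem~\ref{T:main}(a) & Theorem~\ref{T:main}(b)\\
\hline
one point & 41.4 & 33.8 & 155.1\\
grid of $17^2$ points & 64.1 & 47.0 & 181.5\\
all points and bandwidths & -- & 79.9 & 247.3\\
\hline
\end{tabular}
\caption{The factor $F$ in the bound $Lh+\sigma\sqrt{F/\kappa}$, computed from the formulas for $\kappa=1000$, $K(v)=(1-v)_+$, $a=6$ and $b=1$. Only the last column allows arbitrary exchange.}
\label{tab}
\end{table}

\section{Conclusions}

The pooled kernel estimator admits one confidence statement that covers all agents, times, points, bandwidths and rules of data exchange. Free choice of the query adds a term of order $p\log(1/h)$ to the squared normalised error, provided the kernel is Dini continuous. Free choice of the transmission times adds a term of order $M$. Both costs are unavoidable.

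Two questions remain open. The best coefficient of $M$ among all estimators is only located between $1$ and $2$. For non-concave kernels, there is a gap between the sufficient condition $J<\infty$ and the obstruction in Theorem~\ref{T:kernel}(a).

\section*{Appendix}

We use Ville's inequality: a non-negative supermartingale with $W_0\le1$ satisfies $\Pp\{\sup_tW_t\ge c\}\le1/c$ for $c>0$. In the proofs of the upper bounds we divide the noise by $\sigma$ and so take $\sigma=1$. For a Borel function $f\colon\D\to[0,1]$ and $\lambda\in\R^d$, let
\[
X_{i,t}(f,\lambda):=\sum_{n=1}^t f(\xi_{i,n})\Bigl(\lambda^\top\eta_{i,n}-\frac{\norm\lambda^2}{2}\Bigr),\qquad
X_{\bt}(f,\lambda):=\sum_{i=1}^MX_{i,t_i}(f,\lambda).
\]
These expressions are linear in $f$.

\begin{proof}[Proof of Lemma \ref{L:local}]
Use \eqref{eq:split} and Lemma~\ref{L:noise}(a) below, with $\tau_k=\infty$ and $\tau_i=0$ for $i\ne k$.
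\end{proof}

The next proof uses Gaussian mixtures \cite{PKL,APS} on a geometric sequence of scales, \textit{cf.}\ \cite{How}.

\begin{lemma}\label{L:noise}
Suppose that Assumptions 2--5 hold, and write $\kappa=\kappa_{\bt}(\theta)$. Each of the following holds with probability at least $1-\delta$.

\textnormal{(a)} For a given predictable $\btau$: $\norm{S_{\bt}(\theta)}^2\le\sigma^2\bar\kappa\,Q(\kappa,\theta,\delta)$ for all $\theta\in\Theta$ and all $\bt=\btau\wedge t$.

\textnormal{(b)} $\norm{S_{\bt}(\theta)}^2\le\sigma^2\bar\kappa\,Q^*(\kappa,\theta,\delta)$ for all $\theta\in\Theta$ and all cuts $\bt$.
\end{lemma}

\begin{proof}
Fix $0<s\le1$ and take $w_j,\pi_j,f_{j,A}$ and $A_j=A_j(\theta)$ from Lemma~\ref{L:convex}. By linearity in $f$ and Jensen's inequality,
\begin{align}
e^{sX_{\bt}(g_\theta,\lambda)-\Gamma(\theta)}
&\le\exp\sum_jw_j\bigl[sX_{\bt}(f_{j,A_j},\lambda)+\log\pi_j(A_j)\bigr]\notag\\
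&\le\sum_jw_j\sum_{A\in\mathcal P_j}\pi_j(A)\,e^{sX_{\bt}(f_{j,A},\lambda)}=:V_{\bt}(\lambda).\label{eq:jensen}
\end{align}
The right-hand side does not depend on $\theta$. For $l\ge0$, let $\rho_l:=2^l/a$ and $\nu_l:=1/((l+4)\log^2(l+4))$, so that $\sum_l\nu_l\le1/\log3<1$. Let $P_l$ be the centred Gaussian law on $\R^d$ with covariance $(s\rho_l)^{-1}I$, and define
\[
W_{\bt}:=\sum_{l\ge0}\nu_l\int V_{\bt}(\lambda)\,P_l(d\lambda).
\]
With $S=S_{\bt}(\theta)$ we have $X_{\bt}(g_\theta,\lambda)=\lambda^\top S-\kappa\norm\lambda^2/2$. Integrating \eqref{eq:jensen} and completing the square gives, for every $\theta$ and $l$,
\begin{equation}\label{eq:mix}
W_{\bt}\ge\nu_l\,e^{-\Gamma(\theta)}\Bigl(1+\frac\kappa{\rho_l}\Bigr)^{-d/2}\exp\frac{s\norm S^2}{2(\kappa+\rho_l)} .
\end{equation}
This remains true when $\kappa$ is replaced by the larger number $\bar\kappa$.

Suppose that $W_{\bt}\le e^C/\delta$ for some $C\ge0$, and choose $l=\lfloor\log_2\bar\kappa\rfloor$. Then $z:=\bar\kappa/\rho_l\in[a,2a)$ and $1/\nu_l\le\Lambda\log^2\Lambda$. We also have
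\begin{equation}\label{eq:elem}
(1+1/z)\log(1+z)\le1+z/2\qquad(z>0),
\end{equation}
because $z+z^2/2-(1+z)\log(1+z)$ vanishes at $0$ and has a non-negative derivative. Hence \eqref{eq:mix} yields, for every $\theta$,
\begin{equation}\label{eq:final}
s\norm S^2\le\bar\kappa\Bigl(1+\frac1z\Bigr)\bigl[d\log(1+z)+2U+2C\bigr]
\le\bar\kappa\Bigl[Q+2\Bigl(1+\frac1a\Bigr)C\Bigr].
\end{equation}

For (a), take $s=1$ and $C=0$. By Lemma~\ref{L:mart}(a) and Tonelli's theorem, $W_{\btau\wedge t}$ is a non-negative supermartingale that starts below $1$. By Ville's inequality it stays below $1/\delta$ with probability at least $1-\delta$, and then \eqref{eq:final} is the claim.

For (b), take $s=b/(1+b)$ and $C=M\log(1+b)$. Moving the supremum inside the sums and the integral, Lemma~\ref{L:mart}(b) gives $\E\sup_{\bt}W_{\bt}\le(1-s)^{-M}=e^C$. By Markov's inequality, \eqref{eq:final} holds for all $\bt$ and $\theta$ with probability at least $1-\delta$. Dividing by $s$ and applying \eqref{eq:elem} with $z=b$ gives $\norm S^2\le\bar\kappa Q^*$.
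\end{proof}

Nested partitions with a prior at each level are standard in chaining \cite{Tal,AB}. The additional step below is to cap each increment, so that the sizes of the increments add up to exactly one.

\begin{lemma}\label{L:convex}
Under Assumptions 4 and 5 there exist weights $w_j\ge0$, $j\ge1$, with $\sum_jw_j=1$, probability distributions $\pi_j$ on countable sets $\mathcal P_j$, Borel functions $f_{j,A}\colon\D\to[0,1]$ for $A\in\mathcal P_j$, and maps $A_j\colon\Theta\to\mathcal P_j$ such that, for all $\theta\in\Theta$,
\[
g_\theta=\sum_jw_jf_{j,A_j(\theta)}\qquad\text{and}\qquad\sum_jw_j\log\frac1{\pi_j(A_j(\theta))}\le\Gamma(\theta).
\]
\end{lemma}

\begin{proof}
In case (F), take $w_1=1$, $\mathcal P_j=\Theta$, $\pi_j$ uniform, $A_j(\theta)=\theta$ and $f_{j,\theta}=g_\theta$. In case (C), let $\mathcal C\supset\D$ be the cube.

\textit{Partitions.} For each integer $r\ge0$, divide $(2^{-r-1}R,2^{-r}R]$ into $2^{j+1}$ equal intervals and $\mathcal C$ into $2^{p(r+j+2)}$ dyadic subcubes. All these pieces have diameter $2^{-r-j-2}R$. Their products, over all $r$, form a partition $\mathcal P_j$ of $\mathcal C\times(0,R]$, and $\mathcal P_{j+1}$ refines $\mathcal P_j$. Let $A_j(\theta)$ be the cell containing $\theta$. Give each cell with index $r$ the mass
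\[
\pi_j(A):=\frac{2^{-p(r+j+2)-j-1}}{(r+1)(r+2)} .
\]
These masses add up to one.

Let $\theta=(x,h)$ and $\theta'=(x',h')$ share a cell of $\mathcal P_j$, and put $v=\norm{x-\xi}/h$ and $v'=\norm{x'-\xi}/h'$. If both numbers exceed $1$, both windows vanish at $\xi$. Otherwise, say $v\le1$, and
\[
|v'-v|\le\frac{\norm{x-x'}+v|h-h'|}{h'}\le\frac{2\cdot2^{-r-j-2}R}{2^{-r-1}R}=2^{-j}.
\]
Thus $|g_\theta-g_{\theta'}|\le\epsilon_j:=\omega(2^{-j})$ everywhere. Put $\epsilon_0:=1$. Since $\omega$ is non-decreasing, $\sum_{j\ge1}\epsilon_j\le J/\log2$. In particular $\epsilon_j\downarrow0$ and $K$ is continuous. Set $w_j:=\epsilon_{j-1}-\epsilon_j$. Then
\begin{equation}\label{eq:weights}
\sum_{j\ge1}w_j=1,\qquad\sum_{j\ge1}jw_j=\sum_{j\ge0}\epsilon_j\le1+\frac J{\log2}.
\end{equation}

\textit{Capped increments.} Fix $\theta$, and let $\underline g_0:=0$ and $\underline g_j:=\inf_{\theta'\in A_j(\theta)}g_{\theta'}$. These functions are upper semicontinuous, hence Borel. They increase with $j$ and satisfy $g_\theta-\epsilon_j\le\underline g_j\le g_\theta$. Define
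\[
G_0:=0,\qquad G_j:=\min\{G_{j-1}+w_j,\ \underline g_j\}.
\]
Since $G_{j-1}\le\underline g_{j-1}\le\underline g_j$, we have $0\le G_j-G_{j-1}\le w_j$. By induction, starting from $g_\theta-G_0\le1=\epsilon_0$,
\[
0\le g_\theta-G_j=\max\{g_\theta-G_{j-1}-w_j,\ g_\theta-\underline g_j\}\le\epsilon_j .
\]
Hence $g_\theta=\sum_j(G_j-G_{j-1})$. Because the partitions are nested, $G_j-G_{j-1}$ depends on $\theta$ only through $A_j(\theta)$. We may therefore define $f_{j,A_j(\theta)}:=(G_j-G_{j-1})/w_j$. We set $f_{j,A}:=0$ if $w_j=0$ or if $A$ does not meet $\Theta$.

\textit{Cost.} All the cells $A_j(\theta)$ have the same index $r$, and $2^r\le R/h$. By \eqref{eq:weights},
\begin{align*}
\sum_jw_j\log\frac1{\pi_j(A_j(\theta))}
&=\log\bigl((r+1)(r+2)\bigr)+\Bigl[p(r+2)+1+(p+1)\sum_jjw_j\Bigr]\log2\\
&\le p\log(8\cdot2^r)+(p+1)J+2\log(2r+4)\le\Gamma(\theta).\qedhere
\end{align*}
\end{proof}

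Part (b) of the next lemma passes from joint tails to an exponential moment, as in the stochastic ordering argument of \cite{MCP}. Here all streams share one $\lambda$, which is why the iterated logarithm is paid only once.

\begin{lemma}\label{L:mart}
Suppose that Assumptions 2 and 3 hold with $\sigma=1$, and fix $f$ and $\lambda$.

\textnormal{(a)} If $\btau$ is predictable, then $\exp X_{\btau\wedge t}(f,\lambda)$, $t\ge0$, is a supermartingale with respect to $(\F_{tM})$ that starts at $1$.

\textnormal{(b)} For $0<s<1$, $\E\sup_{\bt}\exp(sX_{\bt}(f,\lambda))\le(1-s)^{-M}$.
\end{lemma}

\begin{proof}
(a) For $q=(n-1)M+i$, the variable $v_q:=f(\xi_q)\mathbf 1\{\tau_i\ge n\}$ is $\F_{q-1}$-measurable and lies in $[0,1]$. Therefore
\[
\E\bigl\{\exp\bigl(v_q\lambda^\top\eta_q-v_q\norm\lambda^2/2\bigr)\mid\F_{q-1}\bigr\}\le\exp\bigl((v_q^2-v_q)\norm\lambda^2/2\bigr)\le1 .
\]
The process in question is the product, over $q\le tM$, of the exponentials on the left.

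(b) Let $Z_i:=\sup_{t\ge0}X_{i,t}$, so that $\sup_{\bt}X_{\bt}=\sum_iZ_i$. For $z\in\R^M$, the times $\tau_i:=\inf\{t\ge0:X_{i,t}>z_i\}$ form a predictable vector, and $\tau_i=0$ if $z_i<0$. If $Z_i>z_i$ for all $i$, then $\btau$ is finite and $X_{\btau}\ge\sum_iz_i^+$. By (a) and Ville's inequality,
\[
\Pp\{Z_i>z_i\text{ for all }i\}\le\prod_ie^{-z_i^+}.
\]
Since $e^{sZ_i}=\int_\R se^{sz}\mathbf 1\{Z_i>z\}\,dz$, Tonelli's theorem gives
\[
\E\prod_ie^{sZ_i}\le\Bigl(\int_\R se^{sz-z^+}dz\Bigr)^M=\Bigl(1+\frac s{1-s}\Bigr)^M=(1-s)^{-M}.\qedhere
\]
\end{proof}

The first three steps of the next proof are Bayesian arguments of a familiar kind. That time-uniform estimation requires an iterated logarithm is known from \cite{Far,DH}. The fourth step is a two-point argument like those used for data missing not at random \cite{Ma}, realised here by a causal sending rule.

\begin{proof}[Proof of Theorem \ref{T:lower}]
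Unless stated otherwise, $d=1$, $\delta=1/4$, $m$ is constant, $L=0$, $h=R$, and all inputs equal $x$, so that $\kappa=\sum_it_i$. In Steps 1--3, $M=1$ and the noise is i.i.d.\ standard Gaussian. The assumed bound holds for each $m$, hence also for $m$ drawn independently of the noise. We write $\Phi$ for the standard normal distribution function.

\textit{Step 1: $c_1$ and $c_2$.} Take one observation, arbitrary $d$ and $\delta$, and $m\sim\mathcal N(0,vI)$. The posterior law of $m$ is Gaussian with covariance $\frac v{1+v}I$. Among balls of a given radius, the one centred at its mean has the largest mass. Letting $v\to\infty$, we get
\[
\Pp\{\chi^2_d\le c_0+c_5+c_1d+c_2\log(1/\delta)\}\ge1-\delta .
\]
The limit $d\to\infty$ gives $c_1\ge1$, and the limit $\delta\to0$ gives $c_2\ge2$.

\textit{Step 2: $c_3$.} Let $T_0=0$, and for $j\ge1$ let $T_j=(j!)^2$ and $\alpha_j=\sqrt{2\log j}/j!$. With independent fair signs $s_j$, put $\mu_j=\sum_{i\le j}s_i\alpha_i$ and $m=\lim_j\mu_j$. Then $|m-\mu_j|=O(\alpha_j/j)$ as $j\to\infty$. Let $E_j$ be the event $s_j(\tilde m_{T_j}-\mu_{j-1})\le0$.

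Consider first a modified model in which $y_n$ has mean $\mu_j$ for $T_{j-1}<n\le T_j$. Condition on $s_{1:j-1}$ and $y_{1:T_{j-1}}$, which determine $E_1,\dots,E_{j-1}$. The sign $s_j$ is still fair, and it must be guessed from at most $T_j$ samples with mean $\mu_{j-1}\pm\alpha_j$. So $E_j$ has conditional probability at least $\Phi(-\sqrt{2\log j})\sim(j\sqrt{4\pi\log j})^{-1}$. These numbers are not summable. By the conditional Borel--Cantelli lemma, infinitely many $E_j$ occur almost surely.

For each sign sequence, the squared differences between the means of the two models add up to at most $\sum_jT_j(m-\mu_j)^2<\infty$. Products of unit-variance Gaussian laws with square-summable mean differences have the same null sets (Kakutani's theorem). Hence infinitely many $E_j$ occur in the true model too. On $E_j$ we have $|\tilde m_{T_j}-\mu_j|\ge\alpha_j$, and so $T_j|\tilde m_{T_j}-m|^2\ge(2-o(1))\log j$. Since $\log\log(eT_j)\sim\log j$, we get $c_3\ge2$.

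\textit{Step 3: $c_4$.} Fix $0<\epsilon<1$ and let $h\to0$. Choose $N\asymp h^{-p(1-\epsilon)}$ points of $\D$ at mutual distances at least $h^{1-\epsilon}>h$, and observe each once. Then $\kappa=1$ at each of them. Assign to these points independent fair values $\pm\alpha$, where $\alpha^2=2(1-\epsilon)\log N$. Every assignment extends to a function on $\D$ with Lipschitz constant $L=2\alpha h^{\epsilon-1}$, and $Lh\to0$.

The signs are independent given the data. The probability of guessing all of them is therefore at most $(1-\Phi(-\alpha))^N$, which tends to $0$. With probability tending to one, some error is thus at least $\alpha$. This forces $c_4\ge2(1-\epsilon)^2$, and $\epsilon$ is arbitrary.

\textit{Step 4: $c_5$ for any estimator.} Let all outputs be independent, with values $\pm1$ and mean $m\in\{-\epsilon,\epsilon\}$, where $0<\epsilon<1$. Assumption~3 holds with $\sigma=1$ by Hoeffding's lemma. The numerators $\psi_{i,n}$ are independent random walks. Let each agent transmit whenever its walk is at zero. After $T$ rounds, $t_i$ is the last zero in $\{0,\dots,T\}$.

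For a sequence $w\in\{\pm1\}^{2n}$ with sum zero and $2n\le T$,
\[
\Pp\{t_i=2n,\ y_{i,1:2n}=w\}=\Bigl(\frac{1-\epsilon^2}4\Bigr)^ne_{T-2n},
\]
where $e_k$ is the probability of no return to zero within $k$ steps. By symmetry, $e_k$ does not depend on the sign of $m$. The cut and the data behind it thus have the same law for both signs. Moreover $e_k\ge\epsilon$, the probability of never returning. From $\sum_n2n\binom{2n}n(z/4)^n=z(1-z)^{-3/2}$ we obtain
\[
\liminf_{T\to\infty}\E t_i\ge(1-\epsilon^2)/\epsilon^2 .
\]
Fix $T$ with $\E t_i>(1-\epsilon)/\epsilon^2$ and let $M\to\infty$. Then $(1-\epsilon)M/\epsilon^2\le\kappa\le MT$ with probability tending to one. Every number is at distance at least $\epsilon$ from one of $\pm\epsilon$. So, for one of the two signs, $\kappa|\tilde m_{\bt}-m|^2\ge(1-\epsilon)M$ with probability at least $1/2-o(1)$. Since $\log\log(eMT)=o(M)$, we get $c_5\ge1-\epsilon$.

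\textit{Step 5: $c_5$ for the estimator \eqref{eq:est}.} In the model of Step 4 take $m=-\epsilon$, and let each agent transmit whenever its walk sets a new record. Then $t_i$ is the first time at which the maximum over $\{0,\dots,T\}$ is attained. As $T\to\infty$, the pair $(\psi_{i,t_i},t_i)$ increases to $(Y,H)$, the overall maximum and the first time it is attained.

Put $\zeta=(1-\epsilon)/(1+\epsilon)$. A path ending at height $g$ has $\zeta^g$ times the probability that it has under drift $+\epsilon$. Under that drift, level $g$ is reached almost surely, in mean time $g/\epsilon$. Together with the strong Markov property, this gives $\Pp\{Y=g\}=(1-\zeta)\zeta^g$ and $\E\{H\mid Y=g\}=g/\epsilon$. Hence $\epsilon\E H=\E Y=(1-\epsilon)/(2\epsilon)$. By the law of large numbers and then monotone convergence,
\[
\frac{\kappa\,|\hat m_{\bt}-m|^2}M=\frac{\bigl(\sum_i(\psi_{i,t_i}+\epsilon t_i)\bigr)^2}{M\sum_it_i}
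\xrightarrow[M\to\infty]{}\frac{(\E\psi_{1,t_1}+\epsilon\E t_1)^2}{\E t_1}
\xrightarrow[T\to\infty]{}4\epsilon\,\E Y=2(1-\epsilon).
\]
Thus $c_5\ge2(1-\epsilon)$. Letting $\epsilon\to0$ in Steps 4 and 5 finishes the proof.
\end{proof}

The last proof adapts the binary search that makes threshold functions fail the uniform martingale law of large numbers, \textit{cf.}\ \cite{RST}.

\begin{proof}[Proof of Theorem \ref{T:kernel}]
(a) Let $\eta_n=\pm\sigma$ be independent and fair, let $I_n:=\mathbf 1\{\eta_n>0\}$, and set
\[
x_t:=\sum_{n<t}2I_n3^{-n},\qquad\xi_t:=1+x_t+\tfrac32\,3^{-t}.
\]
Both points lie in $[0,2]$ and are determined by $\eta_{1:t-1}$. Clearly $\xi_t-x_t>1$. For $n<t$ there is $r\in[0,3^{-n})$ with
\[
\xi_n-x_t=1+\bigl(\tfrac32-2I_n\bigr)3^{-n}-r .
\]
This number exceeds $1$ if $I_n=0$, and lies in $[0,1-3^{-n}/2]$ if $I_n=1$. Only outputs equal to $\sigma$ therefore receive weight at $x_t$, and
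\[
\kappa_{1,t}(x_t,1)\ge\sum_{n<t}I_n\,\varphi(3^{-n}/2).
\]
Since $\varphi$ is non-decreasing, divergence of the integral implies $\sum_n\varphi(3^{-n}/2)=\infty$. A series of independent $[0,1]$-valued terms whose means are not summable diverges almost surely. This proves (a).

(b) If $J<\infty$, Lemma~\ref{L:local} provides the function $\varepsilon$. For the converse, note that $\varphi(u)=K(1-u)$. For $v\le1-u$, concavity gives $K(v)-K(v+u)\le K(1-u)-K(1)$. For $v>1-u$, monotonicity gives $K(v)-K(v+u)\le K(1-u)$. Hence $\omega\le\varphi$ on $(0,1]$. If $J=\infty$, part (a) applies, and every bound of the stated form is violated almost surely.
\end{proof}

\end{document}
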